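# Chordal Rotation Averaging Beyond Strong Duality: A Sharp 90° Residual Threshold on Complete Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Eriksson, Olsson, Kahl and Chin showed that chordal rotation averaging on a complete camera graph is solved by a convex program when the angular residuals are below 42.9°. We determine how far this guarantee can be extended. Suppose that some global minimizer has all residuals at most a fixed angle $\alpha$. On complete graphs, strong duality is guaranteed exactly up to $\arctan(4/\pi)\approx51.85^\circ$. Nevertheless, the problem can be solved to accuracy $\varepsilon$ in time polynomial in its size and $\log(1/\varepsilon)$ for every $\alpha<90^\circ$. It is NP-hard for every $\alpha>90^\circ$.

Under the same assumption, on graphs with normalized Fiedler value at least a fixed $\lambda\le1$, we obtain polynomial time for $\alpha<\arcsin\sqrt\lambda$. At inverse-polynomial accuracy we obtain subexponential time for $\alpha<\arccos(1-\lambda)$. Under the Exponential Time Hypothesis, this second boundary is sharp at each angle $\pi/m$, $m\ge3$.

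## 1. Introduction

Rotation averaging recovers camera orientations from noisy relative rotations given on the edges of a graph. The problem is non-convex, but it becomes tractable when the measurements can be fitted well. Eriksson et al. [1] made this quantitative for the chordal cost. They proved that a stationary point is globally optimal, with no duality gap, if its angular residuals are at most

$$
\alpha_{\max}=2\arcsin\left(\sqrt{\frac14+\frac{\lambda_2(L_G)}{2d_{\max}}}-\frac12\right). \tag{1}
$$

Here $\lambda_2(L_G)$ is the Fiedler value and $d_{\max}$ is the largest degree. On large complete graphs the bound tends to 42.9°. On weakly connected graphs it is approximately $\lambda_2(L_G)/d_{\max}$.

Such a bound may be limited by its proof, by the relaxation, or by the problem itself. In this paper we separate these three limitations. On complete graphs a sharper proof reaches 51.85°, and the relaxation goes no further. A different algorithm works for any fixed bound below 90° on the residuals of a global minimizer. Unless P = NP, no polynomial-time algorithm works for a bound above 90°.

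Our algorithm serves to locate this boundary. Its exponent grows as the bound approaches 90°, and it does not produce a certificate of optimality.

**Related work.** The bound (1) and the value 42.9° are also the guarantees quoted for the later solver of Parra et al. [2]. Cycle graphs are solved in closed form in [3]. Exactness of semidefinite relaxations under small noise is proved in [4, 5, 6], and non-tight instances are studied in [7]. Those exactness guarantees do not cover instances with a duality gap, which our algorithm also solves.

Searching over a few non-convex directions goes back at least to Vavasis [8], and eigenspace enumeration was developed for unique games in [9, 10]. Closest to our method is that of Anderson et al. [11], who combine enumeration with convex programming for constraint satisfaction. In their method the dimension of the search space grows with the requested accuracy. We show that a residual bound makes this dimension independent of the accuracy.

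Our count of large eigenvalues adapts arguments of [10, 11, 12, 13] to orthogonal blocks, and our inner iteration resembles the generalized power method [14]. Completing a hard instance with pseudorandom data is a known device [15]. Here it must be done while controlling every residual at the optimum.

Our contributions, for instances in which a global minimizer has bounded residuals, are:

- A sharp computational threshold of 90° on complete graphs.
- Upper and lower bounds on the corresponding threshold for normalized Fiedler value $\lambda$, which agree within a factor $\sqrt2+o(1)$ as $\lambda\to0$.
- A subexponential algorithm whose range is sharp at the angles $\pi/m$, $m\ge3$, under the Exponential Time Hypothesis (ETH).
- The best size-independent residual bound for strong duality on complete graphs.

### 1.1 Notation and Conventions

The camera graph $G=(V,E)$ is simple and connected, with $n\ge2$ vertices. Its adjacency matrix is $A=(a_{ij})$, its degree matrix is $D=\operatorname{diag}(d_i)$, and $L_G=D-A$. Put $\hat A=D^{-1/2}AD^{-1/2}$, and let $0=\mu_1<\mu_2\le\dots\le\mu_n$ be the eigenvalues of $I-\hat A$. The *normalized Fiedler value* $\mu_2$ is at least $\lambda_2(L_G)/d_{\max}$, with equality on regular graphs.

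We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the length of a vector. The rotation by $\theta$ about $e_3$ is $Z(\theta)$.

## 2. Problem Statement

Each edge carries a measurement $\tilde R_{ij}=\tilde R_{ji}^T\in SO(3)$. Let $\tilde R$ be the $3n\times3n$ matrix with blocks $a_{ij}\tilde R_{ij}$. For $R=[R_1\ \cdots\ R_n]\in SO(3)^n$, the chordal cost is

$$
F(R)=\sum_{\{i,j\}\in E}\|R_i\tilde R_{ij}-R_j\|_F^2=6|E|-\operatorname{tr}(R\tilde RR^T). \tag{2}
$$

The *residual* $\alpha_{ij}\in[0,\pi]$ is the angle of $\mathcal E_{ij}=R_i\tilde R_{ij}R_j^T$. An edge with residual $\theta$ costs $\varphi(\theta)=4(1-\cos\theta)$. Multiplying all $R_i$ on the left by one rotation changes no residual.

**Problem $\mathrm{RA}(\alpha)$.** The input is a graph, rational measurements and a rational $\varepsilon\in(0,1]$. It is promised that some global minimizer has all residuals at most $\alpha$. The task is to find $R\in SO(3)^n$ with $F(R)\le\min F+\varepsilon$.

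We denote the binary input length by $\ell$. Polynomial time therefore includes polynomial dependence on $\log(1/\varepsilon)$. Every instance covered by (1) satisfies the promise with $\alpha=\alpha_{\max}$.

## 3. Optimality Conditions

### 3.1 Necessary Local Optimality Conditions

We recall the conditions from [1]. A point $R^*$ is stationary exactly when

$$
R^*\tilde R=R^*\Lambda^* \tag{3}
$$

for a symmetric block-diagonal matrix $\Lambda^*$. Equivalently, every sum $\sum_ja_{ij}\mathcal E_{ij}$ is symmetric, in which case it equals $R_i^*\Lambda_i^*R_i^{*T}$. The symmetric part of $\mathcal E_{ij}$ has eigenvalues $1,\cos\alpha_{ij},\cos\alpha_{ij}$. Hence

$$
\Big(\sum_ja_{ij}\cos\alpha_{ij}\Big)I\preceq\Lambda_i^*\preceq d_iI. \tag{4}
$$

Thus residuals below 90° make all the multipliers positive definite.

### 3.2 Sufficient Global Optimality Conditions

The Lagrangian dual maximizes $6|E|-\operatorname{tr}\Lambda$ over symmetric block-diagonal $\Lambda\succeq\tilde R$.

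**Lemma 3.1.** *For a stationary point $R^*$, we have $\Lambda^*\succeq\tilde R$ if and only if $R^*$ is globally optimal and strong duality holds.*

*Proof.* The forward implication is [1, Lemma 3.2]. For the converse, the dual optimum is attained at some $\Lambda$, because feasible blocks are positive semidefinite and so the sublevel sets of the trace are compact. Equality of the optimal values gives $\operatorname{tr}(R^*(\Lambda-\tilde R)R^{*T})=0$. Hence $R^*(\Lambda-\tilde R)=0$, and $\Lambda=\Lambda^*$ by (3). ∎

## 4. Main Result

### 4.1 Threshold Theorems

**Theorem 4.1 (Complete graphs).** *Fix $\alpha$. On complete graphs, $\mathrm{RA}(\alpha)$ is solvable in deterministic polynomial time if $\alpha<90^\circ$. It is NP-hard if $\alpha>90^\circ$, even for $\varepsilon=1$.*

**Theorem 4.2 (General graphs).** *Fix $\lambda\in(0,1]$ and $\alpha\in(0,\pi/2)$, and consider $\mathrm{RA}(\alpha)$ on graphs with $\mu_2\ge\lambda$.*

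1. *If $\sin^2\alpha<\lambda$, it is solvable in polynomial time. It is enough here that $\mu_k\ge\lambda$ for some fixed $k$.*
2. *If $1-\cos\alpha<\lambda$, it is solvable in time $(n/\varepsilon)^{O(n^{1-\eta})}\operatorname{poly}(\ell)$ for some $\eta>0$.*
3. *If $\alpha>\pi/m$ and $\lambda<1-\cos(\pi/m)$ for an integer $m\ge3$, it is NP-hard for $\varepsilon=1$. Under ETH it then has no $2^{O(n^{1-\eta})}\operatorname{poly}(\ell)$ algorithm for any $\eta>0$. The NP-hardness also holds on graphs with $\lambda_2(L_G)/d_{\max}\ge\lambda$.*

**Example.** At $\lambda=1/2$, formula (1) gives 23.9° on regular graphs. Theorem 4.2 gives polynomial time below 45° and subexponential time below 60°. For every $\lambda<1/2$, the problem is NP-hard above 60°.

**Weakly connected graphs.** As $\lambda\to0$, formula (1) allows residuals of about $\lambda$. Polynomial time in fact extends to $(1+o(1))\sqrt\lambda$, and NP-hardness sets in by $(1+o(1))\sqrt{2\lambda}$.

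**Dense graphs.** If all degrees are at least $bn$ for a fixed $b>0$, then $\sum_k(1-\mu_k)^2=\operatorname{tr}\hat A^2\le1/b$. Hence $\mu_k\ge1-(bk)^{-1/2}$. Part 1 therefore covers every fixed $\alpha<90^\circ$ on these graphs, however small their Fiedler value is.

The next theorem shows that no analysis of the Lagrangian dual could give Theorem 4.1. It is proved in the supplementary material.

**Theorem 4.3 (Strong duality).** *On complete graphs:*

1. *A stationary point with residuals at most $\arctan(4/\pi)$ is globally optimal, and strong duality holds.*
2. *A stationary point with residuals at most $\arctan(6/\sqrt{19})\approx54.0^\circ$ is globally optimal.*
3. *For every $\alpha>\arctan(4/\pi)$, some instance has a duality gap and a global minimizer with residuals at most $\alpha$.*
4. *For every $\alpha>\arctan(\pi/2)\approx57.5^\circ$, some instance has a non-optimal stationary point with residuals at most $\alpha$.*

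We prove the hardness statements next. The algorithms follow in Section 5.

### 4.2 Proof of Hardness in Theorem 4.1

We reduce from unweighted Max-Cut, which is NP-hard [16]. Let $H$ have $N$ vertices and $h\ge1$ edges. Fix an integer $K\ge2$ such that $\kappa=\arcsin(1/(2K))$ satisfies $\pi/2+4\kappa<\alpha$. A small angle $\tau>0$ and a large power of two $M$ will be chosen below.

**Construction.** Divide the cameras into a root cluster $0$ and clusters $x_v,y_v$ for $v\in V(H)$. Cluster $s$ has $\omega_sM$ cameras, where $\omega_0=\omega_{y_v}=K$ and $\omega_{x_v}=1$. Measurements inside a cluster are $I$. Between clusters $s$ and $t$ we use two rotations $B_{st}^\pm$, whose average is $B_{st}=\operatorname{diag}(w,w,1)$:

| Clusters ($u\ne v$) | $B^+,\ B^-$ | $w$ |
|---|---|---|
| $0,x_v$ and $0,y_v$ | $I,\ I$ | $1$ |
| $y_v,x_v$ | $Z(\pi),\ Z(\pi)$ | $-1$ |
| $y_u,x_v$ | $I,\ Z(\pi)$ | $0$ |
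| $y_u,y_v$ | $Z(\pm\pi/2)$ | $0$ |
| $x_u,x_v$ with $uv\notin E(H)$ | $Z(\pm\pi/2)$ | $0$ |
| $x_u,x_v$ with $uv\in E(H)$ | $Z(\pm(\pi/2+\tau))$ | $-\sin\tau$ |

Let $\Sigma$ be the Kronecker product of a Hadamard matrix of order $M/2$ with $\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. It has zero row and column sums and norm $\sqrt{2M}$. For each pair $s<t$, tile the camera pairs with copies of $\Sigma$, and let the sign select $B_{st}^+$ or $B_{st}^-$. Every pair of cameras now has a measurement.

Suppose cluster $s$ has a common orientation $Q_s=[P_s\ \nu_s]$, where $\nu_s$ is the third column. Then $\operatorname{tr}(Q_sB_{st}Q_t^T)=w\langle P_s,P_t\rangle+\nu_s\cdot\nu_t$. Completing squares gives $F=F_0+M^2\Psi(Q)$, with $F_0$ an explicit constant and

$$
\Psi(Q)=\sum_{s<t}\omega_s\omega_t|\nu_s-\nu_t|^2+\sum_v\|KP_0-KP_{y_v}-P_{x_v}\|_F^2+2\sin\tau\sum_{uv\in E(H)}\langle P_{x_u},P_{x_v}\rangle. \tag{5}
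$$

**Lemma 4.1.** *If $M>8N^2K^2$, every global minimizer is constant on each cluster.*

*Proof.* Let $\Phi$ be the difference between $\tilde R$ and the matrix obtained by replacing each $B_{st}^\pm$ with $B_{st}$. Each of its cluster blocks has norm at most $K\sqrt{2M}$, so $\|\Phi\|\le2NK\sqrt{2M}<M$. Moreover, $\Phi$ annihilates cluster-constant vectors.

Let $\bar R_s$ be the mean of cluster $s$, and let $R'$ collect the deviations from these means. For a cluster of size $n_s$,

$$
\sum_{i,j\in s}\langle R_i,R_j\rangle=3n_s^2-n_s\sum_{i\in s}\|R_i'\|_F^2 .
$$

Consequently

$$
\operatorname{tr}(R\tilde RR^T)\le\text{const}+M^2\sum_{s\ne t}\omega_s\omega_t\operatorname{tr}(\bar R_sB_{st}\bar R_t^T)-(M-\|\Phi\|)\|R'\|_F^2,
$$

with equality when $R'=0$. Choose one camera uniformly and independently from each cluster, and copy its orientation to the whole cluster. This preserves the middle term in expectation and removes the last term. If $R'\neq0$, some such choice is strictly better than $R$. ∎

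**Two states per vertex.** Normalize $Q_0=I$ and put

$$
\psi_v=|\nu_{x_v}-e_3|^2+|\nu_{y_v}-e_3|^2+\|KP_0-KP_{y_v}-P_{x_v}\|_F^2 .
$$

This vanishes exactly when $Q_{x_v}=Z(\theta)$ and $Q_{y_v}=Z(\theta')$ with $K-Ke^{i\theta'}=e^{i\theta}$. There are two solutions:

$$
Q_{x_v}=Z\big(\sigma_v(\pi/2-\kappa)\big),\qquad Q_{y_v}=Z(-2\sigma_v\kappa),\qquad\sigma_v=\pm1 .
$$

Call the resulting configuration $Q^\sigma$. By the table, all its residuals are at most $\pi/2+4\kappa+\tau$. The first two sums in (5) vanish at $Q^\sigma$, so

$$
\Psi(Q^\sigma)=4\sin\tau\,\big(h-2\cos^2\!\kappa\ \operatorname{cut}(\sigma)\big). \tag{6}
$$

Now let $Q$ minimize $\Psi$. The last term of (5) has absolute value at most $4h\sin\tau$, so $\psi_v\le8h\sin\tau$ for every $v$.

We use the Łojasiewicz inequality [17, Section 2.6]: if a nonnegative polynomial $\psi$ has a zero on a compact semialgebraic set, then on that set the distance to its zeros is at most $C\psi^a$, for some $C,a>0$. Applied on $SO(3)^2$, it shows that $Q$ is within Frobenius distance

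$$
\zeta=C(8h\sin\tau)^a
$$

of some $Q^\sigma$ in every block. The constants depend only on $K$.

**Choice of parameters.** Choose $\tau$ inverse-polynomial in $N$, with $\tan(\tau/2)$ rational. Take it small enough that $\zeta\le1/(6h)$ and that every residual of $Q$ is below $\alpha$. Then choose $M$ of polynomial size with $M>8N^2K^2$ and $M^2\sin\tau\ge1$. The instance is rational and satisfies the promise.

Between $Q$ and $Q^\sigma$, the last term of (5) changes by at most $6h\zeta\sin\tau\le\sin\tau$. The other terms are nonnegative. Thus

$$
\min_\sigma\Psi(Q^\sigma)-\sin\tau\le\min\Psi\le\min_\sigma\Psi(Q^\sigma).
$$

A solution with $\varepsilon=1$ therefore determines $\min_\sigma\Psi(Q^\sigma)$ to within $\sin\tau$. Different cut sizes in (6) give values at least $6\sin\tau$ apart, so it determines the maximum cut. ∎

### 4.3 Proof of Theorem 4.2, Part 3

For cycles of length $m$, [1, Theorem 4.2] gives the residual bound $\pi/m$. At the endpoint of that bound a cycle can have two global minimizers, and we use them to store a bit. Put $\beta=\pi/m$.

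**Lemma 4.2.** *Consider the cycle $0,1,\dots,m-1$, $m\ge3$, with measurement $Z(\pi)$ on its closing edge and $I$ elsewhere. Its minimum cost is $m\varphi(\beta)$. The minimizers with $R_0=I$ are exactly $R_t=Z(\sigma t\beta)$, $\sigma=\pm1$.*

*Proof.* Write $R_t=[P_t\ \nu_t]$, and set $P_m=-P_0$ and $\nu_m=\nu_0$. The cost is $\sum_t|\nu_{t+1}-\nu_t|^2+\sum_t\|P_{t+1}-P_t\|_F^2$. The antiperiodic cycle Laplacian has least eigenvalue $2-2\cos\beta$, and $\sum_t\|P_t\|_F^2=2m$. This gives the lower bound, which the two stated configurations attain.

At equality $\nu_t$ is constant, so $R_t=Z(\theta_t)$. The numbers $z_t=e^{i\theta_t}$ then satisfy $z_{t-1}+z_{t+1}=2\cos\beta\,z_t$. Since $\cos\beta>0$, the ratios $z_{t\pm1}/z_t$ are $e^{i\beta}$ and $e^{-i\beta}$ in some order. Hence $z_{t+1}/z_t$ is constant. ∎

Call the cost of such a cycle minus $m\varphi(\beta)$ its *excess*.

We use the following consequence of the near-linear PCP theorem [18] and the linear-size bounded-degree reductions of [19]. There are constants $\Delta,\vartheta>0$ and a polynomial-time map from 3-CNF formulas of size $s$ to pairs $(H,k)$ with these properties:

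- $H$ has $N\le s(\log s)^{O(1)}$ vertices and maximum degree at most $\Delta$.
- Its independence number $\operatorname{ind}(H)$ is at least $k$ if the formula is satisfiable, and at most $k-\vartheta N$ otherwise.

ETH excludes time $2^{o(s)}$ for satisfiability [20]. Below, constants in $O(\cdot)$ depend only on $m$ and $\Delta$.

**Construction.** Put $p=\varphi(3\beta)-\varphi(\beta)>0$. Fix $\tau\in(0,\beta)$ with $Z(\tau)$ rational, $\beta+\tau<\alpha$ and

$$
g:=\varphi(\beta+\tau)-\varphi(\beta-\tau)\le p/2 .
$$

We will choose a small constant $\zeta\in(0,\beta)$, and then large constants $K$ and $M_0$.

Start with a *core* graph whose measurements are all $I$ and which has distinguished vertices $c_{ab}$, $1\le a,b\le M$. We use either of two cores:

- **(A)** The Cartesian product of two complete graphs on $M=\max(M_0,KN)$ vertices.
- **(B)** The complete graph on $\max(M^2,KN)$ vertices, with $M=M_0$.

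In both cases the core has Fiedler value $\lambda_C\ge KN$ and degrees at most $2\lambda_C$. In case (A), $\lambda_C=M$.

For each $v\in V(H)$ add a *gadget* with vertices $(v,t,a)$, where $1\le t<m$ and $1\le a\le M$. For every pair $(a,b)$, place a copy of the cycle of Lemma 4.2 on

$$
c_{ab},\ (v,1,a),\ (v,2,b),\ (v,3,a),\ \dots
$$

with the last index alternating. These cycles are edge-disjoint, and each gadget vertex lies on $M$ of them.

Finally add two kinds of *links*:

- For each $v$, join $c_{22}$ to $(v,1,1)$ with measurement $Z(\tau)$.
- For each edge $uv$ of $H$, oriented arbitrarily, join $(u,m-1,1)$ to $(v,1,1)$ with a rational measurement within angle $\zeta$ of $Z(\pi-\beta)$.

For signs $\sigma$, let $R^\sigma$ equal $I$ on the core and $Z(\sigma_vt\beta)$ at $(v,t,a)$. Its core cost and all its excesses vanish. A link of the first kind has residual $\beta-\sigma_v\tau$. Up to an error $\zeta$, a link of the second kind has residual $3\beta$ if $\sigma_u=\sigma_v=1$, and $\beta$ otherwise.

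**Every minimizer is close to some $R^\sigma$.** Let $R$ be a global minimizer. Since there are $O(N)$ links, comparison with $R^\sigma$ bounds its core cost by $O(N)$. The squared deviations of the core orientations from their mean therefore sum to $O(N/\lambda_C)$. Normalize the core orientation nearest the mean to be $I$. Then

$$
\sum_{c\in\text{core}}\|R_c-I\|_F^2=O(1/K). \tag{7}
$$

Suppose we reset one gadget to either of its two states. The excess of each of its cycles is then a smooth function of $R_{c_{ab}}\in SO(3)$ with minimum zero at $I$. By (7), the total excess of the reset gadget is $O(1/K)$. The cost of its links changes by $O(1)$. Since $R$ is optimal, each gadget has total excess $O(1)$ in $R$, independently of $M$.

By Lemma 4.2 and compactness, there is $e_0\in(0,\zeta)$ with the following property. If a cycle has excess at most $e_0$ and its core vertex is within angle $e_0$ of $I$, then all its vertices are within angle $\zeta$ of one of the two states. Call such a cycle *good*.

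For large $K$ and $M_0$, fewer than $M$ cycles of any gadget fail to be good. Arrange its cycles in an $M\times M$ array indexed by $(a,b)$. Good cycles in the same row or column share a gadget vertex. They have the same sign, because the two states differ there by an angle of at least $2\beta>2\zeta$. Some column is entirely good, so all good cycles have one sign $\sigma_v$. Every gadget vertex lies on a good cycle. Hence $R$ is within angle $\zeta$ of $R^\sigma$ at every vertex.

**The promise and the optimal value.** If $\sigma_u=\sigma_v=1$ on an edge of $H$, resetting gadget $v$ to $-1$ changes the cost by at most

$$
-p+g+O(\zeta)+O(1/K)<0,
$$

for small $\zeta$ and large $K$. Thus $\{v:\sigma_v=1\}$ is independent. All residuals of $R$ are then at most $\beta+\tau+3\zeta$, which is below $\alpha$ for small $\zeta$.

The core cost and excesses are nonnegative, and every independent set gives a configuration $R^\sigma$. It follows that

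$$
\min F=(NM^2m+|E(H)|)\,\varphi(\beta)+N\varphi(\beta+\tau)-g\operatorname{ind}(H)\pm O(\zeta N).
$$

Take $\zeta$ small relative to $g\vartheta$. Accuracy $\varepsilon=1$ then decides satisfiability, once $N$ exceeds a constant.

**The Fiedler value.** Let $x\in\mathbb R^n$ sum to zero on the core, and fix a small $\xi>0$. In $x^TL_Gx$, discard the links. On the remaining edges between gadgets and the core, use

$$
(x_i-x_c)^2\ge(1-\xi)x_i^2-x_c^2/\xi .
$$

A path of $m$ edges with both ends held at zero has least eigenvalue $2(1-\cos\beta)$. Applying this to each cycle gives

$$
x^TL_Gx\ge(\lambda_C-2N/\xi)\,|x_{\rm core}|^2+2M(1-\xi)(1-\cos\beta)\,|x_{\rm gadgets}|^2 .
$$

Core degrees are at most $2\lambda_C+3N$, and gadget degrees are at most $2M+\Delta+1$. Recall that $\lambda<1-\cos\beta\le1/2$. For small $\xi$ and large $K,M_0$, the right side is therefore at least $\lambda\,x^TDx$. In case (A) it is even at least $\lambda d_{\max}|x|^2$. The Courant–Fischer theorem gives $\mu_2\ge\lambda$ in both cases, and $\lambda_2(L_G)\ge\lambda d_{\max}$ in case (A).

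Case (A) has polynomial size and proves NP-hardness. In case (B), $n$ is at most a constant times $N$, which proves the ETH bound. ∎

## 5. Solving the Rotation Averaging Problem

Put $\mathbf D=D\otimes I_3$ and $W=\mathbf D^{-1/2}\tilde R\mathbf D^{-1/2}$, so that $\|W\|\le1$. Let $r=r(\gamma)$ be the number of eigenvalues of $W$ greater than $\gamma$.

**Theorem 5.1.** *Fix $0<\gamma<c\le1$, and suppose there is a stationary point $R^*$ with $\Lambda_i^*\succeq c\,d_iI$ for all $i$. Without knowing $R^*$, one can find $R\in SO(3)^n$ with $F(R)\le F(R^*)+\varepsilon$ in time $(n/\varepsilon)^{O(r)}\operatorname{poly}(\ell)$. If $r$ is bounded by a constant, time $\operatorname{poly}(\ell)$ suffices.*

By (4), it is enough that the mean cosine of the residuals at each camera is at least $c$. Individual residuals may be large, and the Hessian at $R^*$ may be degenerate.

### 5.1 Subspace Search

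Give $\mathbb R^{3\times3n}$ the norm $\|X\|_D^2=\sum_id_i\|X_i\|_F^2$. Fix a rational $c'\in(\gamma,c)$ and define

$$
T(X)=\frac{X+X\tilde R\mathbf D^{-1}}{1+c'} .
$$

This operator is self-adjoint. Each eigenvalue $w$ of $W$ gives three copies of the eigenvalue $(1+w)/(1+c')\in[0,2]$. Splitting the spectrum gives

$$
T=T_0+T_1,\qquad\|T_0\|\le q<1,\qquad\operatorname{rank}T_1\le3r, \tag{8}
$$

with $q>0$ a constant. Only (8) is used below. After slightly increasing $q$, a rational splitting of this kind can be computed from an approximate eigendecomposition. Let $\mathcal U$ be the range of $T_1$, and let $s=\dim\mathcal U$.

Let $\Pi$ replace the singular values $\sigma$ of each block by $\min(\sigma,1)$. It is the projection onto a convex set, and so is nonexpansive. For $U\in\mathcal U$, the map

$$
X\longmapsto\Pi(U+T_0X) \tag{9}
$$

is a $q$-contraction. Its fixed point $X(U)$ is $(1-q)^{-1}$-Lipschitz in $U$.

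**Lemma 5.1.** *Let $U^*=T_1R^*$. Then $\|U^*\|_D\le6n$ and $X(U^*)=R^*$. There is a constant $\rho>0$ such that $X(U)\in SO(3)^n$ whenever $\|U-U^*\|_D<\rho$. The function $f(U)=F(X(U))$ extends holomorphically to the complex ball of this radius, where $|f|\le B=O(n^2)$.*

*Proof.* The norm bound follows from $\|T_1\|\le3$ and $\|R^*\|_D^2\le3n^2$. Put $\delta=(c-c')/(1+c')$. By (3), block $i$ of $TR^*$ is $R_i^*(I+\Lambda_i^*/d_i)/(1+c')$. It belongs to the compact set

$$
\mathcal K=\{QP:\ Q\in SO(3),\ (1+\delta)I\preceq P\preceq2I\}.
$$

On real matrices within distance $\delta$ of $\mathcal K$, the map $\Pi$ equals the polar factor $Y(Y^TY)^{-1/2}\in SO(3)$. In particular $\Pi(TR^*)=R^*$, which gives $X(U^*)=R^*$.

The polar factor extends holomorphically to a complex neighbourhood of $\mathcal K$. On $\mathcal K$ its derivative is the complexification of a real map of norm at most one, and so has norm at most one. By compactness there is $\rho_0\in(0,\delta)$ such that the derivative has norm at most $q^{-1/2}$ within complex distance $\rho_0$ of $\mathcal K$.

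Set $\rho=(\sqrt q-q)\rho_0$. For complex $U,X$ with $\|U-U^*\|_D<\rho$ and $\|X-R^*\|_D\le\rho_0$, we have

$$
\|U+T_0X-TR^*\|_D\le\sqrt q\,\rho_0 .
$$

Since $d_i\ge1$, the same bound holds for each block. Hence (9), with the extended polar factor in place of $\Pi$, maps the ball $\|X-R^*\|_D\le\rho_0$ into itself and contracts by the factor $\sqrt q$.

Its iterates from $R^*$ are holomorphic in $U$ and converge uniformly. For real $U$ they are iterates of (9) and lie in $SO(3)^n$. The trace formula in (2) now gives the extension of $f$, with $|f|\le6|E|+\|X\|_D^2=O(n^2)$. ∎

**Algorithm 1** (for bounded $r$).

1. Cover the ball $\|U\|_D\le6n$ in $\mathcal U$ by cubes of diameter $2^{-s-1}\rho$.
2. On each cube, evaluate $F(X(U))$ on an equally spaced grid of $(p+1)^s$ points, where $p=O(\log(n/\varepsilon))$.
3. Interpolate by a polynomial of degree $p$ in each variable, and approximately minimize it on the cube.
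4. At each resulting $U$, round the blocks of $X(U)$ to nearest rotations. Return the candidate of least cost.

*Proof of Theorem 5.1.* For the first time bound, search a plain grid in $\mathcal U$. Rounding $X(U)$ at most doubles its distance from $R^*$, and $F$ is $O(n)$-Lipschitz on $SO(3)^n$ in the norm $\|\cdot\|_D$. A grid of spacing $\varepsilon/\operatorname{poly}(n)$ therefore suffices. It has $(n/\varepsilon)^{O(r)}$ points.

For bounded $r$, use Algorithm 1. There are polynomially many cubes. Consider one that contains $U^*$. By Cauchy's estimate along complex lines, the Taylor polynomial of $f$ at $U^*$ of degree $p$ has error at most $2B\,2^{-(s+1)(p+1)}$ on this cube.

For the nodes $0,\dots,p$, the $j$th Lagrange polynomial is bounded by $\binom pj$ on $[0,p]$. Tensor interpolation thus has norm at most $2^{ps}$ in the supremum norm, and it reproduces the Taylor polynomial. The interpolation error is therefore at most

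$$
(1+2^{ps})\,2B\,2^{-(s+1)(p+1)}\le2B\,2^{-p}.
$$

Choose $p$ to make this at most $\varepsilon/10$. Compute the node values to accuracy $2^{-ps}\varepsilon/10$, which takes $O(\log(n/\varepsilon))$ iterations of (9) per node.

Feasibility of polynomial inequalities in a fixed number of variables can be decided in time polynomial in their number, degree and bit length [21]. Bisection on the value and on the coordinates therefore minimizes the interpolant to accuracy $\varepsilon/10$ in polynomial time. The resulting point has $X(U)\in SO(3)^n$ and $f(U)\le f(U^*)+\varepsilon/2$. All other candidates are feasible, so the returned one is at least as good.

Polynomially many bits suffice throughout, since (9) amplifies rounding errors by at most $(1-q)^{-1}$. Rational quaternions give exactly feasible outputs at a further cost of at most $\varepsilon/2$. ∎

### 5.2 The Dimension of the Search Space

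**Lemma 5.2.** *Let $0<\gamma<1$. Then $r\le6n^{(1-\gamma)/\mu_2}$. If $\mu_k\ge\lambda>1-\gamma^2$, then also*

$$
r\le\frac{3(k-1)\lambda}{\gamma^2-1+\lambda}.
$$

*Proof.* Expanding over closed walks gives $\operatorname{tr}W^j\le3\operatorname{tr}\hat A^j$ for all $j\ge0$. Hence, for $t\ge0$,

$$
re^{t\gamma}\le\operatorname{tr}e^{tW}\le3\operatorname{tr}e^{t\hat A}\le3e^t(1+ne^{-t\mu_2}).
$$

Taking $t=(\ln n)/\mu_2$ proves the first bound.

For the second, assume $r>0$. Let the rows of $[V_1\ \cdots\ V_n]$, with $V_i\in\mathbb R^{r\times3}$, be orthonormal eigenvectors for the eigenvalues above $\gamma$. Put $Y_i=(V_iV_i^T)^{1/2}$. Then $\operatorname{rank}Y_i\le3$ and $\sum_iY_i^2=I_r$.

By polar decomposition, for each edge there is a matrix $O$ with $\|O\|\le1$ such that

$$
\operatorname{tr}(V_i\tilde R_{ij}V_j^T)=\big\langle Y_i^{1/2}Y_j^{1/2},\,Y_i^{1/2}OY_j^{1/2}\big\rangle\le\big(\langle Y_i,Y_j\rangle\,\|Y_i\|_F\|Y_j\|_F\big)^{1/2}.
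$$

Summing with weights $\hat A_{ij}$ and applying Cauchy–Schwarz gives

$$
\gamma^2r^2\le\Big(\sum_{i,j}\hat A_{ij}\|Y_i\|_F\|Y_j\|_F\Big)\Big(\sum_{i,j}\hat A_{ij}\langle Y_i,Y_j\rangle\Big)\le r\sum_{i,j}\hat A_{ij}\langle Y_i,Y_j\rangle. \tag{10}
$$

For a unit vector $u\in\mathbb R^n$, the matrix $S=\sum_iu_iY_i$ satisfies

$$
\|S\|_F^4\le\sum_i\big(\operatorname{tr}SY_i\big)^2\le3\sum_i\|SY_i\|_F^2=3\|S\|_F^2,
$$

where the middle step uses the rank bound. Thus $\|S\|_F^2\le3$.

Finally, $\hat A\preceq(1-\lambda)I+\lambda P$, where $P$ projects onto the top $k-1$ eigenvectors of $\hat A$. Substitution in (10) gives $\gamma^2r\le(1-\lambda)r+3(k-1)\lambda$. ∎

*Proof of the algorithmic statements in Theorems 4.1 and 4.2.* By (4), the promised minimizer satisfies the hypothesis of Theorem 5.1 with $c=\cos\alpha$.

If $\sin^2\alpha<\lambda$, choose $\gamma\in(\sqrt{1-\lambda},c)$. Then $r$ is bounded by a constant. If $1-\cos\alpha<\lambda$, choose $\gamma\in(1-\lambda,c)$. Then $r=O(n^{1-\eta})$ with $\eta=1-(1-\gamma)/\lambda>0$.

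Complete graphs have $\mu_2=n/(n-1)$. The first case therefore applies to them with $\lambda=1$, for every $\alpha<90^\circ$. ∎

## 6. Conclusions

On complete graphs, the residual bound 42.9° of [1] can be raised to exactly $\arctan(4/\pi)$ for strong duality. For polynomial-time optimization, given a bound on the residuals of a global minimizer, the threshold is 90° unless P = NP. On graphs with small normalized Fiedler value $\lambda$, the corresponding worst-case threshold has order $\sqrt\lambda$.

Three questions remain open. We have not settled the endpoint $\alpha=90^\circ$. In the range $1-\cos\alpha<\lambda\le\sin^2\alpha$ our algorithm is only subexponential. Finally, the largest residual bound that forces a stationary point on every complete graph to be optimal is located only between about 54.0° and 57.5°.

## References

1. A. Eriksson, C. Olsson, F. Kahl, T.-J. Chin. Rotation averaging and strong duality. *CVPR*, 2018. arXiv:1705.01362. Extended in *IEEE TPAMI* 43(1):256–268, 2021.
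2. Á. Parra, S.-F. Chng, T.-J. Chin, A. Eriksson, I. Reid. Rotation coordinate descent for fast globally optimal rotation averaging. *CVPR*, 2021.
3. G. Moreira, M. Marques, J. P. Costeira. Rotation averaging in a split second: a primal-dual method and a closed-form for cycle graphs. *ICCV*, 2021.
4. D. Rosen, L. Carlone, A. Bandeira, J. Leonard. SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group. *Int. J. Robotics Research*, 2019.
5. F. Dellaert, D. Rosen, J. Wu, R. Mahony, L. Carlone. Shonan rotation averaging. *ECCV*, 2020.
6. A. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.
7. L. Brynte, V. Larsson, J. P. Iglesias, C. Olsson, F. Kahl. On the tightness of semidefinite relaxations for rotation estimation. arXiv:2101.02099.
8. S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Programming*, 1992.
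9. A. Kolla. Spectral algorithms for unique games. *Computational Complexity*, 2011.
10. S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 2015.
11. P. Anderson, S. Hopkins, A. Rajaraman, D. Steurer. Faster MAX-CUT on bounded threshold rank graphs. arXiv:2511.11499.
12. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
13. R.-D. Buhai, Y. Hua, D. Steurer, A. Vári-Kakas. Finding colorings in one-sided expanders. arXiv:2508.02825.
14. N. Boumal. Nonconvex phase synchronization. *SIAM J. Optim.*, 2016.
15. N. Ailon, N. Alon. Hardness of fully dense problems. *Information and Computation*, 2007.
16. M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1976.
17. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
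18. I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
19. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 1991.
20. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.
21. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.
22. V. M. Sidel'nikov. New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Math. USSR-Sbornik*, 1974.

## Supplementary Material

### Proof of Theorem 4.3

Let $R^*$ be stationary on a complete graph, with residuals at most $\alpha\le\pi/2$. Split $\mathcal E_{ij}=S_{ij}+\Omega_{ij}$ into its symmetric and skew parts. Then $S_{ij}\succeq\cos\alpha\,I$, and $\Omega_{ij}$ acts as the cross product with a vector of length at most $\sin\alpha$.

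As in [1], conjugate $\Lambda^*-\tilde R$ by $\operatorname{diag}(R_i^*)$. The resulting symmetric matrix annihilates constant vectors and has quadratic form

$$
\mathcal Q(x)=\sum_{i<j}(x_i-x_j)^TS_{ij}(x_i-x_j)-\sum_{i\ne j}x_i^T\Omega_{ij}x_j . \tag{11}
$$

We may therefore centre $x$ without changing $\mathcal Q(x)$.

**Part 1.** For centred $x$,

$$
\mathcal Q(x)\ge n\cos\alpha\sum_i|x_i|^2-\sin\alpha\sum_{i,j}|x_i\times x_j| .
$$

Let $u,v$ be independent unit vectors with a common distribution. The moment $\mathbb E(u\cdot v)^{2k}=\|\mathbb Eu^{\otimes2k}\|_F^2$ is a convex, rotation-invariant function of that distribution. It is therefore smallest for the uniform distribution, which is Sidel'nikov's inequality [22].

Since $\sqrt{1-t^2}=1-\sum_{k\ge1}b_kt^{2k}$ with $b_k>0$, it follows that

$$
\mathbb E|u\times v|\le\frac12\int_{-1}^1\sqrt{1-t^2}\,dt=\frac\pi4 .
$$

Giving the direction of $x_i$ probability proportional to $|x_i|$ yields

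$$
\sum_{i,j}|x_i\times x_j|\le\frac\pi4\Big(\sum_i|x_i|\Big)^2\le\frac\pi4\,n\sum_i|x_i|^2 .
$$

Thus $\mathcal Q\ge0$ when $\tan\alpha\le4/\pi$, and Lemma 3.1 applies.

**Part 2.** Write a competitor as $R_i=Q_iR_i^*$ with $Q_i\in SO(3)$. Expectations now refer to independent uniform indices $i,j$. Put $\bar Q=\mathbb EQ_i$, $Y_i=Q_i-\bar Q$ and $t=\mathbb E\|Y_i\|_F^2$. Let $y_i^k$ be row $k$ of $Y_i$, and set $w_{ij}=\sum_ky_i^k\times y_j^k$. By (11),

$$
F(R)-F(R^*)=\sum_{k=1}^3\mathcal Q(y^k)\ge n^2\big(t\cos\alpha-\sin\alpha\ \mathbb E|w_{ij}|\big). \tag{12}
$$

Define the tensor $C^{kl}_{ab}=\mathbb E(Y_i)_{ka}(Y_i)_{lb}$, and let $C_+$ and $C_-$ be its symmetric and skew parts in $a,b$. The partial traces of $C_+$ are

$$
P=\mathbb EY_iY_i^T=I-\bar Q\bar Q^T,\qquad P'=\mathbb EY_i^TY_i=I-\bar Q^T\bar Q .
$$

They have equal Frobenius norms, and both have trace $t$. From $|w_{ij}|^2=\|Y_i^TY_j\|_F^2-\operatorname{tr}((Y_i^TY_j)^2)$ we obtain

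$$
\mathbb E|w_{ij}|^2=\|P\|_F^2-\|C_+\|_F^2+\|C_-\|_F^2 .
$$

Project $C_+$ onto the mutually orthogonal tensors $I\otimes I$, $(P-\frac t3I)\otimes I$ and $I\otimes(P'-\frac t3I)$. Bessel's inequality gives

$$
\|C_+\|_F^2\ge\tfrac23\|P\|_F^2-\tfrac19t^2 .
$$

The difference $\Gamma=Q_i-Q_j$ of two rotations has singular values $(\varsigma,\varsigma,0)$, and $C=\frac12\mathbb E\,\Gamma\otimes\Gamma$. Hence $t=\mathbb E\varsigma^2$. We have $\|\Gamma\Gamma^T\|_F=\sqrt2\,\varsigma^2$. The squared norm of the skew part of $\Gamma\otimes\Gamma$ is the sum of the squared $2\times2$ minors of $\Gamma$, namely $\varsigma^4$.

The triangle inequality now gives $\|P\|_F\le t/\sqrt2$ and $\|C_-\|_F\le t/2$. Altogether,

$$
\mathbb E|w_{ij}|^2\le\Big(\frac16+\frac19+\frac14\Big)t^2=\frac{19}{36}t^2 .
$$

So (12) is nonnegative when $\tan\alpha\le6/\sqrt{19}$.

**Part 3.** Choose $\beta\le\alpha$ with $\arctan(4/\pi)<\beta\le\arctan(6/\sqrt{19})$. Take sets of distinct unit vectors $u_1,\dots,u_n$ that are closed under negation and become equidistributed on the sphere as $n\to\infty$. Let $\tilde R_{ij}$ be the rotation by $\beta$ about $u_j\times u_i$, or $I$ if $u_j=-u_i$.

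At $R_i^*=I$, the skew parts contributed by $u_j$ and $-u_j$ cancel. This point is therefore stationary, and it is globally optimal by Part 2. Each rotation axis is perpendicular to $u_i-u_j$, so (11) gives

$$
n^{-2}\mathcal Q(u)\longrightarrow\cos\beta-\frac\pi4\sin\beta<0 .
$$

By Lemma 3.1 there is a duality gap for large $n$.

**Part 4.** Choose $\beta\le\alpha$ with $\arctan(\pi/2)<\beta<\pi/2$. Use the same construction with an even number of equally spaced vectors on the equator. Again $R_i^*=I$ is stationary.

Let $Q_i$ be the rotation with rows $u_i$, $e_3\times u_i$ and $e_3$. The first two rows contribute equally to (12), and the third contributes nothing. Since the mean of $|\sin\theta|$ over a circle is $2/\pi$,

$$
n^{-2}\big(F(Q)-F(R^*)\big)\longrightarrow2\Big(\cos\beta-\frac2\pi\sin\beta\Big)<0 .
$$

Hence $R^*$ is not globally optimal for large $n$. ∎
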